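\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{On the minimax rate for the parameter of L\'evy-driven linear noise in continuous-time models with an arbitrary bounded regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal, invertible, short-memory L\'evy-driven linear noise is observed on $[0,T]$ together with a regression function of which only the bound $|g|\le\rho$ is known. Let the noise have discontinuous paths, with maximal jump size $u_*$. If $2\rho<u_*$, the kernel parameter can be estimated at the rate $T^{-1/2}$. For finite $u_*$ and a jump law known up to its intensity, the rate $T^{-1/(2K+2)+o(1)}$, $K=\lfloor 2\rho/u_*\rfloor$, is attained. This exponent is proved to be optimal when $2\rho/u_*$ is not an integer and the driving process has a Brownian component and Blumenthal--Getoor index less than two. For the same drivers and a kernel vanishing at the origin, no power rate is possible.
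\end{abstract}

\section{Introduction}

When the characteristics of the noise in a regression model are to be estimated, the regression function is a nuisance. It is usually fitted first, and the noise is then studied through the residuals. Koul and Surgailis~\cite{KS} justified this procedure for the Whittle estimator in linear regression. Ivanov, Leonenko and Orlovskyi~\cite{ILO} did so for nonlinear regression with continuous-time L\'evy-driven noise. Their theorems need a correct parametric regression model and a consistent least squares estimator. Here we ask how well the noise can be estimated when there is no regression model at all, and only a bound $|g|\le\rho$ is available.

Most earlier work replaces the parametric model by other structure: a few spectral peaks in Chiu~\cite{Chiu}, smoothness in Hall and Van Keilegom~\cite{HVK} and Wang et al.~\cite{WBCL}, sparsity in Comminges et al.~\cite{CCNT}. For independent Gaussian errors and merely bounded means, the variance can be estimated only at a logarithmic rate, see Kotekal~\cite{Kot}. Mackey et al.~\cite{MSZ} and Jin et al.~\cite{JMS} showed that non-Gaussian noise permits estimating equations that are insensitive to the nuisance to a high order; see also Bonhomme et al.~\cite{BJW}. Their parametric rates require the error of a preliminary fit to tend to zero. In our problem the unknown function stays of the same size as the noise. For efficient estimation in L\'evy-driven Ornstein--Uhlenbeck models without a regression function, see Mai~\cite{Mai}.

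The answer depends on how many of the largest jumps of the noise fit into the range of $g$. We consider causal invertible kernels with integrable envelopes, including those of invertible CARMA processes. Suppose first that the kernel has a unit jump at the origin, and let $u_*$ be the maximal jump size of the driving process.
\begin{itemize}
\item If $2\rho<u_*\le\infty$, the rate $T^{-1/2}$ is attained with finite fourth moments and an unknown L\'evy measure. If $g$ is also continuous, the presence of jumps of any size suffices (Theorem~\ref{th1}).
\item If $u_*<\infty$ and the L\'evy measure is known up to a factor, every exponent below $1/(2K+2)$ is attained, where $K=\lfloor2\rho/u_*\rfloor$ (Theorem~\ref{th2}).
\item If, moreover, the driver has a Brownian component and Blumenthal--Getoor index less than two, and $2\rho/u_*$ is not an integer, no larger exponent than $1/(2K+2)$ is possible, even when the law of the driver is known (Theorem~\ref{th3}).
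\end{itemize}
Under these conditions the critical amplitude for the parametric rate is exactly $u_*/2$, and beyond it the minimax exponent takes the values $\frac14,\frac16,\frac18,\dots$ in turn. Theorem~\ref{th3} also excludes every power rate for Gaussian noise, and for the drivers of the last item when the kernel vanishes at the origin.

The exponent has the following explanation. A change of size $h$ in the kernel can be imitated by spurious jumps of $g$ occurring at a rate of about $h$. The imitation also calls for clusters of $K+1$ spurious jumps, at a rate of about $h^{K+1}$, and these do not fit into $[-\rho,\rho]$. Their absence becomes visible when $h^{K+1}$ exceeds $T^{-1/2}$.

Three known ideas enter the proofs. Section~\ref{s3} uses triggered averaging, as in de Boer and Kuyper~\cite{dBK}. Section~\ref{s4} identifies a noise parameter through a constraint on a deconvolved law, as do Matias~\cite{Mat} and Schwarz and Van Bellegem~\cite{SVB} in other settings. Section~\ref{s5} uses priors with matching moments, following Lepski et al.~\cite{LNS} and Cai and Low~\cite{CL}. The exponent itself comes from two further arguments, the positivity Lemma~\ref{l4} and the concealment Lemmas~\ref{l8} and~\ref{lA}.

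We do not determine the factor $T^{o(1)}$ or the exponent at integer values of $2\rho/u_*$. We also leave open the lower bounds without a Brownian component, the case of a completely unknown L\'evy measure with $K\ge1$, and that of unbounded jumps with a kernel vanishing at the origin.

\section{Setting}

The observed process is
\begin{equation}\label{model}
X(t)=g(t)+\varepsilon(t),\quad t\in[0,T],\qquad
\varepsilon(t)=\int_{\R}\hat a(t-s,\theta_0)\,dL(s).
\end{equation}
The function $g$ is nonrandom and belongs to the class $\G(\rho)$ of all measurable functions with $|g|\le\rho$, where $\rho>0$ is fixed. The parameter $\theta_0$ lies in the closure $\Theta^c$ of a bounded open convex set $\Theta\subset\R^m$. Estimators are measurable functions of $X\in L_2[0,T]$.

We write $\mathcal Fk(\lambda)=\int e^{-\mathrm i\lambda t}k(t)dt$, $D=d/dt$, and $\delta_x$ for the unit mass at $x$. Positive constants $c,C$ do not depend on $T$, $g$ or the parameter values, and $T$ is sufficiently large.

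\medskip
\textbf{A$_1$.} $L$ is a two-sided L\'evy process with $\E L(1)=0$, $\E L^4(1)<\infty$, Gaussian variance $b\ge0$ and L\'evy measure $\Pi$.

\medskip
Put $u_*=\sup\{|u|:u\in\supp\Pi\}$, and $u_*=0$ if $\Pi=0$.

\medskip
\textbf{A$_2$. (i)} There are an integer $p\ge1$ and functions $k_\theta,l_\theta$, vanishing for $t<0$, such that $a=\mathcal F\hat a$ satisfies
\[
a(\lambda,\theta)=\frac{1+\mathcal Fk_\theta(\lambda)}{(1+\mathrm i\lambda)^p},\qquad
(1+\mathcal Fk_\theta)(1+\mathcal Fl_\theta)=1 .
\]

\textbf{(ii)} $k_\theta(t)$ is continuously differentiable in $\theta\in\Theta^c$, and for some $\gamma>1$
\[
|k_\theta(t)|+\|\nabla_\theta k_\theta(t)\|+|l_\theta(t)|\le C(1+t)^{-\gamma},\quad t\ge0 .
\]

\textbf{(iii)} The map $\theta\mapsto k_\theta\in L_1$ is injective on $\Theta^c$, and the components of $\nabla_\theta k_\theta$ are linearly independent in $L_1$ for each $\theta\in\Theta^c$.

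\medskip
The spectral density of the noise is $(2\pi)^{-1}\E L^2(1)|a(\lambda,\theta_0)|^2$. For a CARMA process, $p$ is the difference of the two orders. By A$_2$, the kernel is absolutely continuous on $(0,\infty)$, with $|\hat a|+|\hat a'|\le C(1+t)^{-\gamma}$. If $p=1$, then $\hat a(0+)=1$, and $\varepsilon$ is c\`adl\`ag with the same jumps as $L$. If $p\ge2$, then $\hat a(0+)=0$.

\begin{definition}
For a given law of $L$, the minimax risk is
\[
\mathcal R_T(\rho)=\inf_{\widehat\theta_T}\ \sup_{\theta_0\in\Theta^c,\ g\in\G(\rho)}\E\|\widehat\theta_T-\theta_0\| .
\]
\end{definition}

Both estimators below use the inverse filter. Let $p=1$. For a Lipschitz function $\varphi$ supported in $[0,A]$, and $0\le t\le T-A$, set $\varphi^\circ=\varphi-\varphi'$ and
\[
W_\theta\varphi(s)=\varphi^\circ(s)+\int_0^\infty l_\theta(v)\varphi^\circ(s+v)dv,\qquad
X_t(\varphi,\theta)=\int_0^TW_\theta\varphi(s-t)X(s)ds .
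\]
We have $(\delta_0+l_\theta)*(\delta_0+k_{\theta_0})=\delta_0+q$, where
\begin{equation}\label{q}
q=(\delta_0+l_\theta)*(k_{\theta_0}-k_\theta),\qquad |q(v)|\le C\|\theta-\theta_0\|(1+v)^{-\gamma}.
\end{equation}
With $Q\varphi(s)=\int_0^\infty q(v)\varphi(s+v)dv$, the stochastic Fubini theorem gives
\begin{equation}\label{dec}
\begin{aligned}
X_t(\varphi,\theta)={}&\int_0^TW_\theta\varphi(s-t)g(s)ds+\int_{\R}(\varphi+Q\varphi)(s-t)\,dL(s)\\
&-\int_{-\infty}^0W_\theta\varphi(s-t)\varepsilon(s)ds .
\end{aligned}
\end{equation}

\begin{lemma}\label{l1}
Under \textbf{A$_2$} there are $A,s_0>0$ and a finite set $\Psi\subset C_c^\infty(0,A)$ with the following property. For any $\theta,\theta_0\in\Theta^c$, some $\psi\in\Psi$ satisfies
\[
Q\psi(s)\ge\|\theta-\theta_0\|,\quad 0\le s\le s_0 .
\]
\end{lemma}

\begin{proof}
By dominated convergence, $\theta\mapsto k_\theta$ is continuously differentiable into $L_1$. The identity $l_\theta-l_{\theta'}=(\delta_0+l_\theta)*(\delta_0+l_{\theta'})*(k_{\theta'}-k_\theta)$ shows that $\theta\mapsto l_\theta$ is continuous into $L_1$. Hence the functions $q/\|\theta-\theta_0\|$, $\theta\ne\theta_0$, have compact closure in $L_1(0,\infty)$. This closure does not contain zero, by A$_2$(iii) and the invertibility of $\delta_0+l_\theta$. For each of its elements $q_1$ choose $\psi\in C_c^\infty(0,\infty)$ with $\int q_1\psi>2$. By compactness, finitely many $\psi$ suffice. A shift of $\psi$ by $s$ changes these integrals by at most $Cs$.
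\end{proof}

\section{The parametric rate}\label{s3}

Put
\[
\nabla_\tau g(t)=\frac1\tau\int_t^{t+\tau}g(s)ds-\frac1\tau\int_{t-\tau}^{t}g(s)ds .
\]
Let $\G(\rho,r)$ consist of those $g\in\G(\rho)$ for which $\limsup_{\tau\downarrow0}|\nabla_\tau g(t)|\le r$ for all $t\in(0,T)$. Then $\G(\rho,2\rho)=\G(\rho)$, and each $\G(\rho,r)$ contains all continuous members of $\G(\rho)$.

\begin{theorem}\label{th1}
Let \textbf{A$_1$, A$_2$} hold with $p=1$, and let $0<r<u_*\le\infty$. There is an estimator, depending on $r$ but not on $\rho$ or the law of $L$, such that for every $\rho$
\[
\sup_{\theta_0\in\Theta^c,\ g\in\G(\rho,r)}\E\|\widehat\theta_T-\theta_0\|\le CT^{-1/2}.
\]
\end{theorem}

The proof rests on the following observation.

\begin{lemma}\label{l2}
Under the conditions of Theorem~\ref{th1}, the process
\[
J(t)=\sum_{0<s\le t}\Delta L(s)\,\mathbb I\{|\Delta L(s)|>r\},\quad t<T,
\]
is almost surely determined by $X$, through a rule that does not depend on $g$ or $\theta_0$.
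\end{lemma}

\begin{proof}
The non-Lebesgue points of $g$ form a nonrandom null set, in which $L$ almost surely has no jumps. So $\nabla_\tau X(t)\to\Delta L(t)$ at every jump time of $L$. At all other times $\varepsilon$ is continuous, and $\limsup|\nabla_\tau X(t)|\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $T'=T-A$ and
\[
C_T(\theta,\psi)=\frac1{T'}\int_0^{T'}X_t(\psi,\theta)\Bigl(dJ(t)-\frac{J(T')}{T'}dt\Bigr).
\]
Define $\widehat\theta_T$ as a minimizer of $\max_{\psi\in\Psi}|C_T(\theta,\psi)|$ over $\Theta^c$. The statistic does not change if $J$ is replaced by $\tilde J=J-\E J$. Write
\[
X_t(\psi,\theta)=U_t+\int_0^\infty l_\theta(v)U_{t-v}dv,\qquad U_t=\int_0^T\psi^\circ(s-t)X(s)ds .
\]
Each $U_{t-v}$ is the sum of a bounded nonrandom term and $\int H_v(t,s)dL(s)$, where $H_v$ is continuous and $|H_v(t,s)|\le C(1+|t-v-s|)^{-\gamma}$. Since $\E\tilde J^2(T')\le CT$, the part of $C_T$ containing $\tilde J(T')$ has a supremum in $\theta$ with mean $O(T^{-1/2})$.

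The integral $\int_0^{T'}U_{t-v}\,d\tilde J(t)$ is the sum of a single integral with bounded kernel, a double Wiener--Poisson integral with kernel $H_v$, and the diagonal term $\sum_tH_v(t,t)(\Delta J(t))^2$. By the isometry formulas and A$_1$, its variance is at most $CT$, uniformly in $v$. We integrate the resulting bound on its standard deviation against the envelope of $l_\theta$.

Only the diagonal term has nonzero mean. The last term in \eqref{dec} is independent of $\tilde J$, and $\psi(0)=0$. Therefore
\[
\E\sup_{\theta\in\Theta^c}\bigl|C_T(\theta,\psi)-\sigma_r^2\,Q\psi(0)\bigr|\le CT^{-1/2},\qquad
\sigma_r^2=\int_{|u|>r}u^2\Pi(du)>0 .
\]
At $\theta=\theta_0$ we have $Q=0$. By Lemma~\ref{l1}, $\sigma_r^2\|\widehat\theta_T-\theta_0\|$ is at most twice the largest of these suprema over $\psi\in\Psi$.
\end{proof}

\section{Estimation under an arbitrary bound on the regression function}\label{s4}

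If $2\rho>u_*$, any single jump of $X$ may belong to $g$. For this case we add a condition.

\medskip
\textbf{C.} $\Pi=\beta_0\Pi_0$, where $\Pi_0$ is known, $0<u_*<\infty$, and the unknown factor $\beta_0$ lies in a known compact interval $B\subset(0,\infty)$.

\begin{theorem}\label{th2}
Let \textbf{A$_1$, A$_2$, C} hold with $p=1$, and let $K\ge0$ be an integer with $2\rho<(K+1)u_*$. For every $\zeta\in(0,\frac18)$ the estimator of Definition~\ref{d2}, which does not depend on $b$, satisfies
\[
\sup_{\theta_0\in\Theta^c,\ \beta_0\in B,\ g\in\G(\rho)}
\E\bigl(\|\widehat\theta_T-\theta_0\|+|\widehat\beta_T-\beta_0|\bigr)\le CT^{-\frac1{2K+2}+4\zeta}.
\]
\end{theorem}

Replacing $X$ by $-X$ if necessary, assume that $u_*=\sup\supp\Pi_0$. Fix $u_1<u_*$ and $d>0$ with $(K+1)u_1=2\rho+7d$, and an integer $n\ge\max(K+1,1/\zeta)$. Put
\[
\eta=\min(u_1,\zeta d/6),\qquad\tau=T^{-\zeta},\qquad\Lambda=\log^2T .
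\]
Let $\varphi$ be the continuous function that vanishes outside $[0,3\tau]$, equals $1$ on $[\tau,2\tau]$, and is linear on the two remaining intervals. Our test function is
\[
F(y)=\int_0^\infty(y+x-2\rho-3d)_+^{n+2}\,\Lambda e^{-\Lambda x}dx .
\]
Integration by parts and direct bounds give
\begin{gather}
0\le F^{(j+1)}\le\Lambda F^{(j)},\quad 0\le j\le n;\label{F1}\\
F(y)\le Ce^{-d\Lambda},\quad y\le2\rho+2d;\qquad F^{(K+1)}(y)\ge c,\quad y\ge2\rho+4d.\label{F2}
\end{gather}

We work in the space of continuous functions with the norm $\sup_y|H(y)|(1+y_+)^{-n-2}$. The norms of $F$ and $F'$ are bounded in $T$. In this section $\iint$ denotes integration over $s\in[0,3\tau]$, $u>\eta$ with respect to $ds\,\Pi_0(du)$. The operator
\[
\mathcal A_\beta H(y)=\beta\iint\bigl(H(y+u\varphi(s))-H(y)\bigr)
\]
has norm $O(\tau)$. Let $\mathcal T=\tau\mathbb Z\cap[T/2,T-A]$ and
\[
S_T(\theta,\beta,\psi)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\xi_t,\qquad
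\xi_t=\bigl(e^{-\mathcal A_\beta}F\bigr)\bigl(X_t(\varphi,\theta)\bigr)\exp\{X_t(\psi,\theta)\}.
\]

\begin{definition}\label{d2}
Take a $T^{-1}$-net of $\Theta^c\times B$ with $O(T^{m+1})$ points. A point $(\theta,\beta)$ of the net is \emph{accepted} if $S_T(\theta,\beta,\psi)\le T^{-1/2+2\zeta}$ for all $\psi\in\Psi$. The estimator $(\widehat\theta_T,\widehat\beta_T)$ is an accepted point with the smallest $\beta$, or a fixed point of the net if none is accepted.
\end{definition}

At the true parameter, $e^{-\mathcal A_\beta}$ removes the positive jumps from a short increment in the mean, and what remains does not reach the region where $F$ is appreciable. At a wrong $\theta$ the exponential weight changes the intensity of these jumps. Two lemmas make this precise.

Let $N$ be the Poisson process of pairs $(s,u)$ with $u=\Delta L(s)>\eta$, and let $L'$ be $L$ with these jumps subtracted. Let $\mathcal H_t$ be generated by the whole of $L'$ and by $N$ up to time $t$. For a point of the net and $\psi\in\Psi$, put $\tilde\varphi=\varphi+Q\varphi$ and $w=\psi+Q\psi$. By \eqref{dec},
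\begin{equation}\label{yv}
X_t(\varphi,\theta)=y_t+\sum_{(s,u)\in N,\,s>t}u\,\tilde\varphi(s-t),\qquad
X_t(\psi,\theta)=v_t+\sum_{(s,u)\in N,\,s>t}u\,w(s-t),
\end{equation}
where $y_t,v_t$ are $\mathcal H_t$-measurable. Note that $\tilde\varphi(s)=0$ for $s>3\tau$, $w(s)=0$ for $s>A$, and $w=Q\psi$ on $[0,3\tau]$. Define
\begin{align*}
\mathcal BH(y)&=\iint\bigl(H(y+u\varphi(s))-H(y)\bigr)\bigl(\beta_0e^{uw(s)}-\beta\bigr),\\
\mathcal CH(y)&=\beta_0\iint\bigl(H(y+u\tilde\varphi(s))-H(y+u\varphi(s))\bigr)e^{uw(s)} .
\end{align*}
These operators also have norm $O(\tau)$. All the operators here are convolutions, so they commute.

\begin{lemma}\label{l3}
There is a nonrandom $Z\in[c,C]$ such that
\begin{equation}\label{cond}
\E(\xi_t\mid\mathcal H_t)=Ze^{v_t}\bigl(e^{\mathcal B+\mathcal C}F\bigr)(y_t).
\end{equation}
With probability $1-O(T^{-1})$ the following hold for all points of the net and all $\psi\in\Psi$:

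\textbf{(i)} $\bigl|S_T-|\mathcal T|^{-1}\sum_t\E(\xi_t\mid\mathcal H_t)\bigr|\le T^{-1/2+\zeta}$;

\textbf{(ii)} $|v_t|\le\zeta\log T$ and $y_t\le2\rho+2d$ for all $t\in\mathcal T$;

\textbf{(iii)} $y_t\ge-3d$ for at least $c|\mathcal T|$ values of $t$.
\end{lemma}

\begin{proof}
Weighting by the exponential of the second sum in \eqref{yv} multiplies the intensity of $N$ after time $t$ by $e^{uw(s-t)}$. The normalizing constant is
\[
Z=\exp\Bigl\{\beta_0\int_0^A\!\!\int_{u>\eta}(e^{uw(s)}-1)\Pi_0(du)ds\Bigr\}.
\]
Under the weighted law the first sum is compound Poisson with generator $\mathcal A_\beta+\mathcal B+\mathcal C$. This proves \eqref{cond}.

The functions $W_\theta\varphi$ and $W_\theta\psi$ are bounded in $L_1$, and the jumps of $L$ are bounded. Hence $X_t(\varphi,\theta)$, $X_t(\psi,\theta)$ and $v_t$ have uniformly bounded exponential moments of every order, and $\xi_t$ has uniformly bounded moments of every order. The bound on $v_t$ follows from Markov's inequality, since the number of triples $(t,\theta,\beta)$ is polynomial in $T$.

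The variable $\xi_t$ is $\mathcal H_{t+A}$-measurable. Split $\mathcal T$ into $\lceil A/\tau\rceil$ arithmetic progressions, each with step at least $A$ and with a number of terms of order $T$. Along each of them $\xi_t-\E(\xi_t\mid\mathcal H_t)$ are martingale differences. By Burkholder's inequality, the difference in (i) is $O(T^{-1/2})$ in every $L_j(\Omega)$. A union bound proves (i).

Next, write $y_t=g_t+z_t+r_t$, where
\[
g_t=\frac1\tau\int_{t+2\tau}^{t+3\tau}g(s)ds-\frac1\tau\int_t^{t+\tau}g(s)ds,\qquad
z_t=\int\varphi(s-t)\,dL'(s).
\]
The part of $r_t$ that involves $g$ is at most $\rho\|W_\theta\varphi+\varphi'\|_1$. This tends to zero uniformly in $\theta$, because $\|\varphi\|_1=2\tau$ and translations are uniformly continuous on the compact set $\{l_\theta\}\subset L_1$. The rest of $r_t$ comes from $Q\varphi$ and from the last term of \eqref{dec}. By \eqref{q} and $t\ge T/2$, it is $O(\tau+T^{1-\gamma})$ in every $L_j(\Omega)$. Thus all $|r_t|\le d$ with the required probability.

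The jumps of $L'$ do not exceed $\eta$, and its mean is nonpositive. For $x=(3/d)\log T$ we get
\[
\log\E e^{xz_t}\le C\tau x^2e^{x\eta}\le CT^{-\zeta/2}\log^2T .
\]
So $\Prob\{z_t>d\}\le CT^{-3}$. The variables $z_t$ do not depend on the point of the net, $|\mathcal T|\le T^2$, and $|g_t|\le2\rho$. This completes (ii).

The sum of the $g_t$ over $\mathcal T$ telescopes and is $O(1)$. Therefore $g_t\ge-d$ for a fixed positive fraction of $t\in\mathcal T$. The $z_t$ are $2$-dependent and $\E z_t^2=O(\tau)$. By Hoeffding's inequality, $z_t\ge-d$ for at least half of these $t$, except with exponentially small probability. This gives (iii).
\end{proof}

\begin{lemma}\label{l4}
Let $h=\|\theta-\theta_0\|+|\beta-\beta_0|\ge T^{-1/2}$ and $\beta\le\beta_0+T^{-1}$, and let $\psi$ be given by Lemma~\ref{l1}. Then for $y\le2\rho+2d$
\[
\bigl(e^{\mathcal B+\mathcal C}F\bigr)(y)\ge c(h\tau)^{K+1}\,\mathbb I\{y\ge-3d\}-CT^{-1}.
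\]
\end{lemma}

\begin{proof}
For $s\in[0,3\tau]$ and $u>\eta$,
\[
\beta_0e^{uw(s)}-\beta\ge\beta_0\eta\|\theta-\theta_0\|+|\beta-\beta_0|-2T^{-1}\ge ch .
\]
Hence $\mathcal BH(y)=\int H'(y+v)\mu(dv)$ with a positive measure $\mu$. The interval on which $\varphi=1$ gives
\begin{equation}\label{mu}
\mu(dv)\ge ch\tau\,\Pi_0\bigl((\max(v,\eta),\infty)\bigr)dv,\quad v>0 .
\end{equation}
Similarly, $\mathcal CH(y)=\int H'(y+v)\mu_1(dv)$ with a signed measure $\mu_1$. Let $\mathcal C_+$ be the same operator with $|\mu_1|$ in place of $\mu_1$.

Let $H$ be a positive mixture of translates of $F^{(j)}$, $j\le n-1$. By \eqref{F1}, $H'$ is nonnegative and increasing, and it grows by at most the factor $e$ over a distance $1/\Lambda$. We integrate \eqref{mu} over $v\in[u-1/\Lambda,u]$, and use $|\tilde\varphi-\varphi|\le Ch\tau=o(1/\Lambda)$, to obtain
\[
\mathcal BH(y)\ge\frac{ch\tau}\Lambda\int_{u>\eta}H'(y+u)\Pi_0(du),\qquad
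\mathcal C_+H(y)\le Ch\tau^2\int_{u>\eta}H'(y+u)\Pi_0(du).
\]
Thus $\mathcal C_+H\le\varkappa\mathcal BH$, where $\varkappa=C\tau\Lambda\to0$.

For $1\le i\le j\le n$, the function $\mathcal C_+^{i-1}\mathcal B^{j-i}F$ is such a mixture. Since the operators commute, induction on $i$ gives
\[
|\mathcal C^i\mathcal B^{j-i}F|\le\mathcal C_+^i\mathcal B^{j-i}F\le\varkappa^i\mathcal B^jF .
\]
Consequently
\[
(\mathcal B+\mathcal C)^jF\ge\bigl(2-(1+\varkappa)^j\bigr)\mathcal B^jF\ge\tfrac12\mathcal B^jF\ge0,\quad 0\le j\le n .
\]
For $y\le 2\rho+2d$, the terms of the exponential series with $j>n$ sum to $O(\tau^{n+1})=O(T^{-1})$. Finally, for $y\ge-3d$, relations \eqref{mu} and \eqref{F2} yield
\[
\mathcal B^{K+1}F(y)\ge\mu\bigl([u_1,\infty)\bigr)^{K+1}F^{(K+1)}\bigl(y+(K+1)u_1\bigr)\ge c(h\tau)^{K+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Work on the event of Lemma~\ref{l3}. At a point of the net within $T^{-1}$ of $(\theta_0,\beta_0)$, the norm of $(\mathcal B+\mathcal C)F$ is $O(T^{-1})$ for every $\psi$. So is the norm of $e^{\mathcal B+\mathcal C}F-F$. By \eqref{F2}, \eqref{cond}, (i) and (ii), we have $S_T\le CT^{\zeta-1}+T^{-1/2+\zeta}$ there. This point is accepted, and hence $\widehat\beta_T\le\beta_0+T^{-1}$.

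Let $h$ be the error of the estimator. If $h\ge T^{-1/2}$, then by Lemmas~\ref{l3} and~\ref{l4}, for some $\psi\in\Psi$,
\[
T^{-1/2+2\zeta}\ge S_T(\widehat\theta_T,\widehat\beta_T,\psi)\ge cT^{-\zeta}(h\tau)^{K+1}-CT^{\zeta-1}-T^{-1/2+\zeta}.
\]
It follows that $h\le CT^{-1/(2K+2)+4\zeta}$. The complementary event adds $O(T^{-1})$ to the risk.
\end{proof}

\section{Lower bound for the minimax risk}\label{s5}

In this section $p\ge1$ is arbitrary and the law of $L$ is known.

\medskip
\textbf{N.} $b>0$, $u_*<\infty$, and $\int_{|u|\le1}|u|^{s}\Pi(du)<\infty$ for some $s\in(0,2)$.

\begin{theorem}\label{th3}
Let \textbf{A$_1$, A$_2$} hold.

\textbf{(i)} If $b>0$, then $\mathcal R_T(\rho)\ge cT^{-1/2}$.

\textbf{(ii)} If \textbf{N} holds and $K\ge0$ is an integer with $Ku_*\hat a(0+)<2\rho$, then for every $\zeta>0$
\[
\mathcal R_T(\rho)\ge cT^{-\frac1{2K+2}-6\zeta}.
\]
\end{theorem}

Theorems~\ref{th2} and~\ref{th3} give our main result.

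\begin{corollary}\label{cor}
Let \textbf{A$_1$, A$_2$, N} hold. If $p=1$, $\Pi\ne0$ and $2\rho/u_*$ is not an integer, then
\[
\lim_{T\to\infty}\frac{\log\mathcal R_T(\rho)}{\log T}=-\frac1{2\bigl(\lfloor2\rho/u_*\rfloor+1\bigr)} .
\]
If $p\ge2$ or $\Pi=0$, the limit is zero for every $\rho>0$.
\end{corollary}

For part (ii) we construct random regression functions under which two parameter values give almost the same law of $X$. Fix $\theta_0\in\Theta$ and take $\theta_1\in\Theta$ with
\[
\|\theta_1-\theta_0\|=h=T^{-\frac1{2K+2}-6\zeta}.
\]
Write $\hat a_j=\hat a(\cdot,\theta_j)$ and $a_j=\mathcal F\hat a_j$, $j=0,1$.

Choose a function $\sigma$, vanishing outside $(-1,1)$, such that $(D+1)^p\sigma-\delta_0$ is a bounded function and
\begin{equation}\label{saw}
Ku_*\|\sigma\|_\infty<\rho .
\end{equation}
For $p=1$ take the right-continuous version of $\frac12\operatorname{sign}(t)(1-|t|)_+$. For $p\ge2$ take $t_+^{p-1}/(p-1)!$ times a smooth cut-off with small support, equal to $1$ near zero. Put
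\[
e_1=(\hat a_1-\hat a_0)/h,\qquad e_2=\sigma-\hat a_0,\qquad\bar e_i=(D+1)^pe_i .
\]
By A$_2$, the point masses cancel in $\bar e_i$, and
\begin{equation}\label{env}
|e_i(t)|+|\bar e_i(t)|\le C(1+|t|)^{-\gamma},\quad i=1,2 .
\end{equation}
To a finite set $\Xi$ of triples $(s,u,x)\in\R\times\R\times\R^2$ assign the path
\[
Y[\Xi](t)=\sum_{(s,u,x)\in\Xi}u\,(\hat a_0+x_1e_1+x_2e_2)(t-s).
\]
The marks $x^0=(0,0)$ and $x^1=(h,0)$ produce the responses to a genuine jump under $\theta_0$ and $\theta_1$. The mark $(0,1)$ produces $u\sigma$. Let $E_r$ be the square with centre $(0,1)$ and side $r<1$. The number $r$ will be fixed in Lemma~\ref{l6}.

\begin{lemma}\label{l5}
There are $c_r>0$ and a signed measure $\nu$ on $E_r$, of total variation $\|\nu\|\le hT^\zeta$, such that $\int P\,d\nu=P(x^1)-P(x^0)$ for all polynomials $P$ of degree at most $n=\lfloor c_r\log T\rfloor$.
\end{lemma}

\begin{proof}
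Let $P_\alpha$, $|\alpha|\le n$, be the products of Legendre polynomials, orthonormal on $E_r$. On the ball of radius $3$, they and their gradients are bounded by $C_r^{n}$. Take
\[
\nu(dx)=\sum_{|\alpha|\le n}\bigl(P_\alpha(x^1)-P_\alpha(x^0)\bigr)P_\alpha(x)\,dx .
\]
Then $\|\nu\|\le h(n+1)^2C_r^{2n}$, and it remains to take $c_r$ small.
\end{proof}

Let $\nu_0,\nu_1$ be the positive and negative parts of $\nu$. Let $\Pi_T$ be the restriction of $\Pi$ to $|u|>T^{-\zeta}$, so that $\Pi_T(\R)\le CT^{2\zeta}$, and let $I=[-T,T+1]$. On $[0,T]$ the noise under $\theta_j$ is a sum of independent terms,
\[
\varepsilon_j=\Gamma_j+R_j+Y[\Xi_j]-m_j .
\]
Here $\Gamma_j$ is the Gaussian part, $\Xi_j$ is a Poisson process with intensity $ds\,\Pi_T(du)\,\delta_{x^j}(dx)$, $s\in I$, and $m_j=\E Y[\Xi_j]$. The term $R_j$ is the compensated contribution of the jumps with $|u|\le T^{-\zeta}$ or $s<-T$.

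Let $\Phi_j$ be a Poisson process with intensity $ds\,\Pi_T(du)\,\nu_j(dx)$, $s\in I$. Go through its points in order of time, and reject a point at time $s$ if $K$ retained points lie in $[s-2,s)$. Denote the retained set by $\widetilde\Phi_j$. The random regression function is
\begin{equation}\label{prior}
g_j=\Gamma_j'+R_{1-j}'+(m_j-m_0)+Y[\widetilde\Phi_j].
\end{equation}
Here $R'_{1-j}$ is a copy of $R_{1-j}$, and $\Gamma_j'$ is a centred stationary Gaussian process with spectral density $b(|a_{1-j}|^2-|a_j|^2)_+/(2\pi)$. The terms are independent of each other and of the noise.

The law of $\Gamma=\Gamma_j+\Gamma_j'$ does not depend on $j$. Since $|1+\mathcal Fk_\theta|\ge(1+\|l_\theta\|_1)^{-1}$, we can write
\begin{equation}\label{Gam}
\Gamma=c_0(D+1)^{-p}\dot W+\Gamma'',\quad c_0>0,
\end{equation}
with a Gaussian white noise $\dot W$ and an independent Gaussian process $\Gamma''$.

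\begin{lemma}\label{l6}
For sufficiently small $r$, $\Prob\{g_j\in\G(\rho)\}\to1$.
\end{lemma}

\begin{proof}
We have $|m_1-m_0|\le ChT^{2\zeta}\to0$.

The spectral density of $\Gamma_j'$ is at most $Ch(1+\lambda^2)^{-1}|\mathcal F\bar e_1(\lambda)|$, and $\mathcal F\bar e_1$ is bounded in $L_2$. So $\Gamma_j'$ has variance $O(h)$, and its increments have variance $O(h|t-s|)$. By Kolmogorov's criterion, its supremum over a unit interval is $O(h^{1/2})$ in every $L_i(\Omega)$.

Let $M$ be the compensated jump process that drives $R_j$. For $0\le t_0\le t$,
\[
R_j(t)=R_j(t_0)+\hat a_j(0+)\bigl(M(t)-M(t_0)\bigr)+\int_{t_0}^t\!\int_{-\infty}^v\hat a_j'(v-s)\,dM(s)\,dv .
\]
For $t\le t_0+1$, the $i$-th cumulants, $i\ge2$, of $R_j(t_0)$, of $M(t)-M(t_0)$ and of the inner integral are $O(T^{-\zeta(i-s)}+T^{1-i\gamma})$, with $s$ from N. This is $O(T^{-ci})$ with $c$ independent of $i$. By Doob's inequality, the supremum of $|R_j|$ over a unit interval is $O(T^{-c})$ in every $L_i(\Omega)$. A union bound shows that the first three terms of \eqref{prior} tend to zero in probability, uniformly on $[0,T]$.

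The time intensity of $\Phi_j$ is at most $ChT^{3\zeta}\le T^{-\zeta}$. With probability tending to one, no interval $[i,i+1)$ contains more than $M_0=\lceil2/\zeta\rceil$ of its points. Each summand of $Y[\widetilde\Phi_j]$ equals
\[
u\sigma(t-s)+u\bigl(x_1e_1+(x_2-1)e_2\bigr)(t-s).
\]
At most $K$ retained points satisfy $|t-s|<1$. By \eqref{env},
\[
|Y[\widetilde\Phi_j]|\le Ku_*\|\sigma\|_\infty+CM_0r,
\]
where $C$ and $M_0$ do not depend on $r$. Now use \eqref{saw}.
\end{proof}

\begin{lemma}\label{l7}
The total variation distance between the laws of $\Gamma+Y[\Xi_0\cup\Phi_0]$ and $\Gamma+Y[\Xi_1\cup\Phi_1]$ tends to zero.
\end{lemma}

\begin{proof}
The paths $Y[\Xi_j\cup\Phi_j]$ have compound Poisson laws $\mathrm{CP}(\pi_j)$. The intensity measures $\pi_0,\pi_1$ on the path space have equal mass, since $\nu(E_r)=0$. Differentiation along the segment between them gives
\[
\mathrm{CP}(\pi_0)-\mathrm{CP}(\pi_1)=(\pi_0-\pi_1)*\int_0^1\mathrm{CP}\bigl(v\pi_0+(1-v)\pi_1\bigr)dv .
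\]
It is therefore enough to bound the variation of $(\pi_0-\pi_1)*\mathrm{Law}(\Gamma)$.

Fix $(s,u)$ and remove the common shift $u\hat a_0(\cdot-s)$. By \eqref{Gam}, the remaining shift is produced by adding $c_0^{-1}u(x_1\bar e_1+x_2\bar e_2)(\cdot-s)$ to $\dot W$. This function is bounded in $L_2$. The $i$-th Wiener chaos component of its Cameron--Martin density is a homogeneous polynomial of degree $i$ in $x$, with second moment at most $C^i/i!$. By Lemma~\ref{l5}, integration in $x$ against $\nu+\delta_{x^0}-\delta_{x^1}$ annihilates all components with $i\le n$. Integrating also in $(s,u)$, we bound the variation by
\[
|I|\,\Pi_T(\R)\,(\|\nu\|+2)\Bigl(\sum_{i>n}\frac{C^i}{i!}\Bigr)^{1/2}.
\]
Since $n=\lfloor c_r\log T\rfloor$, the last factor decreases faster than any power of $T$.
\end{proof}

The rejection step typically removes many points. The next lemma shows that the genuine jumps conceal their removal.

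\begin{lemma}\label{l8}
For $j=0,1$, the total variation distance between the laws of $\Gamma+Y[\Xi_j\cup\Phi_j]$ and $\Gamma+Y[\Xi_j\cup\widetilde\Phi_j]$ tends to zero.
\end{lemma}

\begin{proof}
Select each point of $\Xi_j$ independently with probability $T^{-3\zeta}$, and call the selected set $\Xi'$. The other points add the same independent term to both processes and can be dropped. The time intensity of $\Xi'\cup\Phi_j$ is $O(T^{-\zeta})$. So, with probability tending to one, this set is \emph{sparse}: no interval $[i,i+1)$ contains more than $M_0$ of its points.

We first transfer a part of $\Gamma$ to the marks. For a sparse set and $f\in L_2(\R)$, the Cauchy--Schwarz inequality and \eqref{env} give
\[
\sum_{(s,u,x)}\sum_{i=1}^2u^2\langle f,\bar e_i(\cdot-s)\rangle^2
\le C\int f^2(t)\sum_{(s,u,x)}\sum_{i=1}^2|\bar e_i(t-s)|\,dt\le C\|f\|_2^2 .
\]
By \eqref{Gam}, there is a constant $\upsilon>0$ such that
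\begin{equation}\label{cov}
\operatorname{Cov}\Gamma-\upsilon\sum_{(s,u,x)}\sum_{i=1}^2u^2\,e_i(\cdot-s)\otimes e_i(\cdot-s)
\end{equation}
is a covariance for every sparse set. It depends only on the pairs $(s,u)$.

Add independent $N(0,\upsilon\mathbb I_2)$ vectors to all the marks $x$. Apply $Y$ to the perturbed set, and add a conditionally independent centred Gaussian process with covariance \eqref{cov}. Given a sparse original set $\Xi$, the result has the law of $\Gamma+Y[\Xi]$. The last two operations define a Markov kernel acting on the perturbed set. It is thus enough to compare the laws of the perturbed versions of $\Xi'\cup\Phi_j$ and $\Xi'\cup\widetilde\Phi_j$.

After perturbation, the mark measures of $\Xi'$ and $\Phi_j$, relative to $ds\,\Pi_T(du)$, are
\[
T^{-3\zeta}N(x^j,\upsilon\mathbb I_2)\quad\text{and}\quad\nu_j*N(0,\upsilon\mathbb I_2).
\]
We may restrict the second to $\|x\|\le(\log T)^{2/3}$, since with probability tending to one $\Phi_j$ has no other marks. On this ball the ratio of the second density to the first is at most
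\[
T^{3\zeta}\|\nu\|\exp\{C(\log T)^{2/3}\}\le\kappa,\qquad\kappa=hT^{5\zeta}.
\]
Hence the perturbed $\Xi'$ is a union of two independent Poisson processes, one of which has exactly $\kappa^{-1}$ times the intensity of the restricted $\Phi_j$. Drop the other one. All remaining points now carry independent identically distributed marks $(u,x)$, and rejection depends only on the times. By Lemma~\ref{lA} and Pinsker's inequality, the squared distance between the laws of the two sets of times is at most $CT\kappa^{2K+2}=CT^{-(2K+2)\zeta}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(ii) Under $\theta_j$ and the prior \eqref{prior},
\[
X=\Gamma+Y[\Xi_j\cup\widetilde\Phi_j]+(R_j+R'_{1-j})-m_0 .
\]
The term in parentheses is independent of the others, and its law does not depend on $j$. By Lemmas~\ref{l7} and~\ref{l8}, the distance between the two laws of $X$ tends to zero. By Lemma~\ref{l6}, this remains true when the priors are conditioned on $\G(\rho)$. Every estimator therefore has an error of at least $h/2$ with probability at least $\frac12-o(1)$ under one of the two hypotheses.

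(i) Take $h=c_1T^{-1/2}$ and $g_j=\Gamma_j'$. As in Lemma~\ref{l6}, $g_j\in\G(\rho)$ with probability tending to one. Use the same jump part $L^J$ under both hypotheses. Given $L^J$, the two laws are shifts of $\mathrm{Law}(\Gamma)$ that differ by $h\int e_1(t-s)dL^J(s)$. This process and its first $p$ derivatives have variance $O(h^2)$. Multiply it by a smooth cut-off with bounded derivatives, equal to $1$ on $[0,T]$ and supported in $[-1,T+1]$, and apply $(D+1)^p$. By \eqref{Gam} and the Cameron--Martin formula, the Kullback--Leibler divergence is at most $CTh^2=Cc_1^2$. For small $c_1$, Pinsker's inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem}
Let $p\ge2$, and suppose that $g^{(p-2)}$ is absolutely continuous and the bound is imposed in the form $|(D+1)^{p-1}g|\le\rho$. Then $(D+1)^{p-1}X$ follows model \eqref{model} with $p=1$, so Theorems~\ref{th1} and~\ref{th2} apply to it. The lower bounds for $p=1$ carry over as well. Indeed, the only additional data are $X(0),\dots,X^{(p-2)}(0)$. Add to the prior an independent solution of $(D+1)^{p-1}g=0$ whose initial values are independent Gaussian variables with variance $v$. As $v\to\infty$, the effect of the additional data on the total variation distance vanishes.
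\end{remark}

\section{Example. A pendulum with an unknown deterministic disturbance}

Consider the noise in the example of \cite{ILO}, the stationary solution of
\[
\ddot\varepsilon+2\alpha\dot\varepsilon+(\alpha^2+\omega^2)\varepsilon=\dot L ,
\]
where $\theta=(\alpha,\omega)$ lies in a compact rectangle in $(0,\infty)^2$. Here $p=2$ and, with $z=\mathrm i\lambda$,
\[
1+\mathcal Fk_\theta=\frac{(1+z)^2}{z^2+2\alpha z+\alpha^2+\omega^2}.
\]
The zeros and poles lie in a compact subset of the open left half-plane, so $k_\theta$, $\nabla_\theta k_\theta$ and $l_\theta$ have exponential envelopes. The map $\theta\mapsto(2\alpha,\alpha^2+\omega^2)$ is injective with Jacobian $4\omega>0$. Thus A$_2$ holds. We assume A$_1$ and compare three assumptions on $g$.

If only $|g|\le\rho$ is known and N holds, then by Corollary~\ref{cor} no estimator of $\theta$ has a power rate, however small $\rho$ is.

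Suppose instead that $|g+g'|\le\rho$, that N holds, and that $\Pi\ne0$. By Remark~\ref{rem}, the minimax risk is of order $T^{-1/2}$ for $2\rho<u_*$. It equals $T^{-1/4+o(1)}$ for $u_*<2\rho<2u_*$, $T^{-1/6+o(1)}$ for $2u_*<2\rho<3u_*$, and so on. If $L(t)=L_0(\beta t)$, where $\beta\in B$ and $L_0$ has a known law with $\E L_0^2(1)=1$, then the spectral density is
\[
\frac{\beta}{2\pi\bigl((\lambda^2-\alpha^2-\omega^2)^2+4\alpha^2\lambda^2\bigr)} .
\]
Theorem~\ref{th2} estimates all three of its parameters with exponents arbitrarily close to those above.

Finally, let $g$ be the response of the pendulum, started from rest, to an arbitrary measurable external force bounded by a fixed constant. Then $g+g'$ is bounded and continuous. Whenever $L$ has jumps, Theorem~\ref{th1} with any $r<u_*$ gives the rate $T^{-1/2}$ for $(\alpha,\omega)$. Neither the force nor the L\'evy measure has to be estimated.

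\begin{appendices}
\numberwithin{lemma}{section}
\section{Poisson processes with rejected clusters}

We use two facts about point processes, see Br\'emaud~\cite{Bre}. First, the intensity of a point process with respect to its own history is the conditional expectation of its intensity with respect to a larger history. Second, if this intensity $\widehat\lambda_t$ is bounded, the Kullback--Leibler divergence of the process from a Poisson process of rate $\lambda$ is
\begin{equation}\label{KL}
\E\int\Bigl(\widehat\lambda_t\log\frac{\widehat\lambda_t}\lambda-\widehat\lambda_t+\lambda\Bigr)dt
\le\frac1\lambda\E\int(\widehat\lambda_t-\lambda)^2dt .
\end{equation}

\begin{lemma}\label{lA}
Let $N_0,N_1$ be independent Poisson processes on a bounded interval $I$, with rates $\mu$ and $\kappa\mu$, where $\mu,\kappa\in(0,1]$. Let $\widetilde N_1$ be obtained from $N_1$ by rejecting, in order of time, each point $s$ that has $K$ retained points in $[s-2,s)$. Then the Kullback--Leibler divergence of $N_0\cup\widetilde N_1$ from $N_0\cup N_1$ is at most $C_K|I|\kappa^{2K+2}$.
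\end{lemma}

\begin{proof}
Call a time $t$ \emph{blocked} if $\widetilde N_1$ has $K$ points in $[t-2,t)$. Let $\pi_t$ be the conditional probability of this event given $N_0\cup\widetilde N_1$ before $t$. The intensity of the union with respect to its own history is $\mu+\kappa\mu(1-\pi_t)$. By \eqref{KL}, the divergence is at most $\kappa^2\int_I\E\pi_t^2\,dt$. This settles the case $K=0$.

Let $K\ge1$. Given the union before $t$, the probability that a subset $S$ of it is the part belonging to $\widetilde N_1$ is proportional to
\[
\kappa^{|S|}e^{\kappa\mu\,\ell(S)}\,\mathbb I\{\text{the rule rejects no point of }S\}.
\]
Here $\ell(S)$ is the total length of the times before $t$ that $S$ blocks. Deleting a point from $S$ preserves the condition in the indicator and reduces $\ell(S)$ by at most $2$. For a fixed set $S_0$ of $K$ points, the map $S\mapsto S\setminus S_0$ is injective on the sets containing $S_0$. So the conditional probability of $S\supset S_0$ is at most $(e^2\kappa)^K$.

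It follows that $\pi_t\le(e^2\kappa n_t)^K$, where $n_t$ is the number of points of the union in $[t-2,t)$. This number is dominated by a Poisson variable with mean $4$. Hence $\E\pi_t^2\le C_K\kappa^{2K}$.
\end{proof}
\end{appendices}

\end{document}
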